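\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=2.7cm]{geometry}

\title{Counting Nash equilibria with partial monitoring;\\ a squaring law and exact exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand\R{\mathbb{R}}
\newcommand\cX{\mathcal{X}}
\newcommand\cY{\mathcal{Y}}
\newcommand\one{\mathbf{1}}
\newcommand\inp{\mathrm{in}}
\newcommand\out{\mathrm{out}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{pf}{\noindent\textbf{Proof:}}{\hfill$\Box$\par\medskip}

\begin{document}
\maketitle

\begin{abstract}
We ask how many Nash equilibria a two-player game with partial monitoring, worst-case evaluation and generic payoffs can have. For $n\times n$ bimatrix games the maximum is $\gamma^{n+o(n)}$, with an unknown constant $\gamma$. With partial monitoring it is $\gamma^{2n+o(n)}$. Suitable payoffs reach this rate under every monitoring in which the dimensions of both players' information tend to infinity and are $o(n)$.

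A $2\times n$ game can already have exponentially many equilibria. For $m\times n$ games with $m$ fixed and information of fixed dimensions $d,e\ge1$, the maximum has order $n^{m+\lfloor (d-e)/2\rfloor}$, except that the exponent drops by one when $e=1$ and $m,d$ are odd.
\end{abstract}

\section*{Introduction}

A generic bimatrix game has finitely many Nash equilibria, and the largest possible number has been studied for thirty years. Quint and Shubik~\cite{QS} conjectured that it is $2^n-1$ for $n\times n$ games. This holds up to $n=5$~\cite{Kei,MP,ITS1} and fails afterwards~\cite{vS99}. The maximum is $\gamma^{n+o(n)}$ for a constant $\gamma$ between $1+\sqrt2$ and $\sqrt{27/4}$~\cite{vS99,Kei}. If one player has a fixed number $m$ of actions, it has order $n^{\lfloor m/2\rfloor}$; precise asymptotics were recently obtained in~\cite{ITS2}.

In the games of Perchet~\cite{Per}, a player learns only a linear image of his opponent's mixed action, and he protects himself against the worst action compatible with it; see~\cite{Leh,AB} for related models. Perchet describes equilibria by fully labelled points of two polytopial complexes and shows, under a non-degeneracy assumption, that the number of these points is odd. We ask \textsl{how large the number of equilibria can be, and how it depends on what the players observe}. To our knowledge, this has not been considered. A player who observes nothing simply plays a maxmin action, so one could expect poor information to reduce multiplicity. In fact it can increase it enormously.

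\bigskip

Let $d$ and $e$ be the dimensions of the images observed by players 1 and 2. In Section~\ref{S:square} we prove that an $n\times n$ game with generic payoffs has at most $\gamma^{2n}$ equilibria. We also prove that this rate is reached under \emph{every} monitoring for which $d$ and $e$ tend to infinity and are $o(n)$. Thus, although $\gamma$ is unknown, partial monitoring exactly squares it. The new rate lies between $5.82$ and $6.75$, so equilibria can far outnumber the $4^n$ pairs of supports. Two messages per player already allow $4^{n-2}$ equilibria.

Section~\ref{S:few} treats $m\times n$ games with $m=o(n)$ and $e\to\infty$. Up to a factor $2^{o(n)}$, the maximum is then that of $d\times(n-d)$ bimatrix games. The growth rate is therefore largest when player~1 sees half of the dimensions. Section~\ref{S:fixed} gives the exact polynomial order for all fixed $m$ and $d,e\ge1$. For $d=e=1$, it is again the square of the order under full monitoring.

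The reason for the squaring is that each player solves a private zero-sum game against the opponent he fears. A few observed coordinates are enough for the real opponent to turn this private game into a non-zero-sum one. Both private games can then be given many solutions, which combine freely. Our tools are classical: complementarity, parametric linear programs, and the rank-one games of von Stengel~\cite{vS12}. They are credited where they are used.

\section{Games, information and numbers of equilibria}

Players 1 and 2 have $m$ and $n$ actions, mixed action sets $\cX$ and $\cY$, and bilinear payoffs $u$ and $v$. In~\cite{Per}, the messages of player 1 matter only through the fibres of a linear map on $\cY$, his maximal informative mapping. Let $d$ be the dimension of its image. We encode this map by a $(d+1)\times n$ matrix $H$ of full row rank whose first row is $\one=(1,\dots,1)$. Every such matrix can occur. The information of player 2 is likewise an $(e+1)\times m$ matrix $M$.

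Player 1 has full monitoring when $d=n-1$. If he is told in which of $d+1$ cells of a partition his opponent's action lies, his information has dimension $d$ and is called \textsl{semi-standard}.

A pair $(x,y)$ is a \textsl{Nash equilibrium} if $x$ and $y$ maximize, respectively,
\[
\min\{u(\cdot,y');\ y'\in\cY,\ Hy'=Hy\}\quad\text{and}\quad \min\{v(x',\cdot);\ x'\in\cX,\ Mx'=Mx\}.
\]
Equilibria exist by Kakutani's theorem.

\begin{definition}
$N(H,M)$ is the supremum of the integers $N$ such that all payoffs $(u,v)$ in some non-empty open set give at least $N$ equilibria. Its supremum over all $H,M$ of the above sizes is $N(m,n;d,e)$.
\end{definition}

We shall see that these numbers are finite. The payoffs with more than $N(H,M)$ equilibria form a semi-algebraic set with empty interior, hence a null set. No genericity is ever required of $H$ and $M$.

\begin{example}\label{EX:two}
Player 1 has two actions, so $x\in[0,1]$. Player 2 has full monitoring and actions $\mathsf f_j,\mathsf p_j$ for $0\le j\le p$:
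\[
\begin{array}{c|c|c|c}
&\text{message to player 1}&u&v\\ \hline
\mathsf f_j& j/p& j^2-(-1)^jx/4&-1\\
\mathsf p_j& j \bmod 2& p^2+1&2pxj-j^2
\end{array}
\]
The actions $\mathsf f_j$ are feared but never played. If the average message is $(j+\frac12)/p$, the worst case is, by convexity, the even mixture of $\mathsf f_j$ and $\mathsf f_{j+1}$. Player 1 is then indifferent. If $x=(i+\frac12)/p$, both $\mathsf p_i$ and $\mathsf p_{i+1}$ are best replies, and mixing them produces any average message. This gives $p^2$ equilibria. A non-degenerate bimatrix game of the same size has at most $2p+3$.
\end{example}

\begin{lemma}\label{L:pad}
$N(m,n;d,e)$ does not decrease when $(n,d)$ is replaced by $(n+1,d)$ or $(n+1,d+1)$. The same holds for $(m,e)$.
\end{lemma}
\begin{pf}
Add an action that gives player 2 less, and player 1 more, than all their other payoffs. This is an open condition, and the action is never played. Let its message be either a copy of an old one or a point outside their affine hull. In both cases it enters no worst case against an old mixed action. The equilibria are therefore unchanged.
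\end{pf}

\section{A reminder on bimatrix games}

Let $A,B$ be real $k\times\ell$ matrices. A \textsl{solution} of $(A,B)$ is a pair $(X,Y)\in\R^k\times\R^\ell$ with
\[
0\le X\perp \one-AY\ge0,\qquad 0\le Y\perp \one-B^\top X\ge0 .
\]
It is \textsl{regular} if exactly one member vanishes in each of these $k+\ell$ complementary couples, and the submatrices of $A$ and $B$ on the supports of $X$ and $Y$ are square and invertible. The solution $(0,0)$ is regular. Regular solutions persist under small changes of $A$ and $B$.

Let $G(k,\ell)$ be the largest possible number of regular solutions, with $G=1$ if $k\ell=0$. After normalization, non-zero solutions are distinct equilibria of the bimatrix game $(A,B)$. If this game is non-degenerate with positive entries, every equilibrium comes from a regular solution. Hence $G(k,\ell)-1$ is the maximal number of equilibria of a non-degenerate $k\times\ell$ game.

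By the Upper Bound Theorem~\cite{McM}, a polyhedron of fixed dimension $k$ defined by $O(\ell)$ inequalities has $O(\ell^{\lfloor k/2\rfloor})$ faces. In particular, as in~\cite{Kei},
\begin{equation}\label{E:ubt}
G(k,\ell)=O\big(\ell^{\lfloor k/2\rfloor}\big)\quad\text{for fixed }k.
\end{equation}

\begin{lemma}\label{L:phi}
The limit $\phi(a,b)=\lim_{h\to\infty}\frac1h\log G(\lfloor ha\rfloor,\lfloor hb\rfloor)$ exists for $a,b\ge0$. The function $\phi$ is symmetric, homogeneous, concave and continuous. With $\gamma=\exp\phi(1,1)$,
\[
G(k,\ell)\le \exp\phi(k,\ell)\le\gamma^{(k+\ell)/2}.
\]
\end{lemma}
\begin{pf}
A regular solution is determined by its supports, so $G(k,\ell)\le\binom{k+\ell}{k}$. Adding a zero row or column to both matrices destroys no regular solution, and block-diagonal sums multiply their numbers. So $\log G$ is symmetric, non-decreasing and superadditive. Fekete's lemma gives the limit and the first inequality.

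The limit is homogeneous and superadditive, hence concave, and continuous in the open quadrant. By the binomial bound it tends to $0$ at the axes. Finally, $2\phi(k,\ell)=\phi(k,\ell)+\phi(\ell,k)\le\phi(k+\ell,k+\ell)$.
\end{pf}

We need a block version of the construction in~\cite{vS12}, which is the case $A_0=B_0=(1)$ below.

\begin{lemma}\label{L:rank}
For all $k,\ell,T\ge1$, there are $kT\times\ell T$ matrices $A,B$ with at least $G(k,\ell)^T$ regular solutions and $\operatorname{rank}(A+B)\le\min(k,\ell)$.
\end{lemma}
\begin{pf}
Let $(A_0,B_0)$ attain $G(k,\ell)$ and put $C_0=A_0+B_0$. Define the $(i,j)$ block of $(A,B)$ as $h^{i+j}$ times $(C_0,0)$, $(A_0,B_0)$ or $(0,C_0)$, according as $i<j$, $i=j$ or $i>j$. The blocks of $A+B$ are $h^ih^jC_0$, which gives the rank. Substituting $X_i=h^{-2i}\bar X_i$ and $Y_j=h^{-2j}\bar Y_j$ yields
\[
(AY)_i=A_0\bar Y_i+\sum_{j>i}h^{i-j}C_0\bar Y_j,\qquad (B^\top X)_j=B_0^\top\bar X_j+\sum_{i>j}h^{j-i}C_0^\top\bar X_i .
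\]
For large $h$ this is a small perturbation of $T$ independent copies of $(A_0,B_0)$.
\end{pf}

\section{Complementary pairs and upper bounds}

We dualize the worst-case programs, as is usual for such payoffs~\cite{Leh,AB} and for games on polytopes~\cite{KMS}. The resulting problem can be degenerate on an open set of payoffs, because equilibrium messages may lie on the boundary of their range. We therefore consider a wider family of games.

Let $\omega=(a,b,a',b',\pi,\chi)$, with $a,a',\pi\in\R^m$, $b,b',\chi\in\R^n$ and $\pi,\chi\ge0$. In the game $\Gamma_\omega$, the players maximize $\ip{a}{x}+g_1(x,y)$ and $\ip{b}{y}+g_2(x,y)$, where
\begin{align*}
g_1(x,y)&=\min\{u(x,y')+\ip{b'}{y'};\ y'\ge0,\ Hy'=H(y+\chi)\},\\
g_2(x,y)&=\min\{v(x',y)+\ip{a'}{x'};\ x'\ge0,\ Mx'=M(x+\pi)\}.
\end{align*}
The original game is $\Gamma_0$. Consider the following two systems, in the unknowns $(x,x',\rho,\sigma,z,\beta)$ and $(y,y',\tau,\kappa,w,\alpha)$:
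\begin{gather}
\ip{\one}{x}=1,\quad M(x'-x)=M\pi,\quad \rho=u(x,\cdot)+b'-H^\top z,\quad \sigma=\beta\one-v(x',\cdot)-b;\tag{E1}\\
\ip{\one}{y}=1,\quad H(y'-y)=H\chi,\quad \tau=v(\cdot,y)+a'-M^\top w,\quad \kappa=\alpha\one-u(\cdot,y')-a.\tag{E2}
\end{gather}
Each has full row rank. Their solution sets have dimensions
\[
D_1=2m+d-e\quad\text{and}\quad D_2=2n+e-d .
\]
A \textsl{complementary pair} consists of a solution of each system such that
\[
0\le(x,\rho,x',\sigma)\perp(\kappa,y',\tau,y)\ge0 .
\]
The coordinates of these two vectors are the \textsl{signed unknowns}. They form $2m+2n=D_1+D_2$ couples.

The pair is \textsl{regular} if exactly one member of each couple vanishes, and each system has only one solution with these zeros. There are then exactly $D_1$ zeros in (E1) and $D_2$ in (E2). Moreover, \emph{the vanishing signed unknowns are affine coordinates on the two solution sets}. A regular pair is isolated, and it persists under small changes of all coefficients.

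\begin{lemma}\label{L:lift}
The equilibria of $\Gamma_\omega$ are the components $(x,y)$ of complementary pairs. If some payoffs have $N$ regular pairs for $\omega=0$, then $N(H,M)\ge N$.
\end{lemma}
\begin{pf}
By duality, the best replies to $y$ are given by the linear program
\[
\max\ \ip{a}{x}+\ip{z}{H(y+\chi)}\quad\text{subject to}\quad x\in\cX,\ \rho\ge0 .
\]
Its dual minimizes $\alpha+\ip{b'}{y'}$ subject to $y'\ge0$, $Hy'=H(y+\chi)$ and $\kappa\ge0$. The duality gap is $\ip{x}{\kappa}+\ip{\rho}{y'}$. The same holds for player 2, which proves the first claim.

This description also shows that the pairs above a given $(x,y)$ form a convex set. Regular pairs are isolated, so distinct ones give distinct equilibria. They persist for nearby payoffs.
\end{pf}

The next change of origin is the one of~\cite[Proposition 2.1]{vS99}.

\begin{lemma}\label{L:count}
At most $G(D_1-i,D_2-j)$ regular pairs vanish at $i$ given signed unknowns of {\rm(E1)} and $j$ given signed unknowns of {\rm(E2)}.
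\end{lemma}
\begin{pf}
Fix one such pair. Take as coordinates the signed unknowns $X\in\R^{D_1}$ and $Y\in\R^{D_2}$ that vanish there. The partners of $Y$ are affine in $X$ and positive at $X=0$. Up to positive factors, they can be written $\one-B^\top X$. Similarly the partners of $X$ are $\one-AY$.

Any regular pair gives a strictly complementary solution of $(A,B)$. If its supports are $I$ and $J$, the uniqueness condition says that $B_{IJ}^\top$ and $A_{IJ}$ are injective. Both are then square and invertible, so the solution is regular. It remains to delete the $i$ rows and $j$ columns at which all the solutions under consideration vanish.
\end{pf}

We now show that degeneracy can be removed without losing equilibria. The parametrization in the proof is in the spirit of~\cite{KM}.

\begin{lemma}\label{L:generic}
For every integer $N\le N(H,M)$, there are payoffs and a parameter $\omega$, with $\pi,\chi>0$, that have at least $N$ regular pairs.
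\end{lemma}
\begin{pf}
Fix $(u,v)$ inside an open set of payoffs with at least $N$ equilibria. Write $\theta=(a',b',\pi,\chi)$. All norms are Euclidean.

\emph{Step 1: a Lipschitz bound.} For $q\ge0$ let $\operatorname{val}(c,q)=\min\{\ip{c}{y'};\ y'\ge0,\ Hy'=Hq\}$. Cut the orthant by the hyperplanes on which a basic variable of a basic solution of $Hy'=Hq$ vanishes, and triangulate. A basis that is optimal at an interior point of one of the resulting cones is optimal on that whole cone. So $\operatorname{val}(c,\cdot)$ is linear on each cone, for every $c$; this is the piecewise linearity of~\cite[Lemma 3]{Per}.

The values at the finitely many generators of the cones are Lipschitz in $c$. Hence $\operatorname{val}$ is continuous, and $\operatorname{val}(c,\cdot)-\operatorname{val}(\bar c,\cdot)$ has Lipschitz constant $O(\|c-\bar c\|)$. Thus there is $C>0$, independent of $\theta$, such that for $i=1,2$
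\begin{equation}\label{E:cross}
|g_i(x,y)-g_i(\bar x,y)-g_i(x,\bar y)+g_i(\bar x,\bar y)|\le C\|x-\bar x\|\,\|y-\bar y\| .
\end{equation}

\emph{Step 2: equilibria persist.} Given $\xi=(\xi_1,\xi_2)\in\R^{m+n}$, let the players maximize $g_1+\ip{\xi_1}{x}-C\|x\|^2$ and $g_2+\ip{\xi_2}{y}-C\|y\|^2$. If $x,\bar x$ are the best replies to $y,\bar y$, strong concavity and~\eqref{E:cross} give $2C\|x-\bar x\|^2\le C\|x-\bar x\|\,\|y-\bar y\|$. The best-reply map is thus a contraction. Its fixed point $\zeta_\theta(\xi)\in\cX\times\cY$ is continuous in $(\theta,\xi)$ and semi-algebraic. Put
\[
f_\theta(\xi)=\xi-2C\zeta_\theta(\xi).
\]
A point $x$ maximizes a concave function if and only if it maximizes that function minus $C\|\cdot-x\|^2$. Hence $\zeta\mapsto(a,b)+2C\zeta$ is a bijection from the equilibria of $\Gamma_{(a,b,\theta)}$ onto $f_\theta^{-1}(a,b)$.

The map $f_0$ is $C^1$ outside a closed semi-algebraic set of smaller dimension, whose image is null~\cite{BCR}. By Sard's theorem, there are arbitrarily small $(a,b)$ such that $f_0$ is a local diffeomorphism at every preimage. The game $\Gamma_{(a,b,0)}$ is the original one with payoffs $u(i,j)+a_i$ and $v(i,j)+b_j$. So there are at least $N$ preimages, each of local degree $\pm1$. By stability of the degree, $\Gamma_\omega$ has at least $N$ equilibria for all $\omega$ near $(a,b,0)$.

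\emph{Step 3: regularity.} The parameter $\omega$ affects only the constant terms of the two systems. Those of (E1) are $(1,M\pi,b',-b)$. As $\omega$ varies with $\pi,\chi>0$, they fill an open subset of an affine hyperplane that misses the origin. So we can choose them outside every proper subspace spanned by columns of (E1), and similarly for (E2).

Then the columns of the non-zero unknowns of any solution span the whole space. At most $D_1$ unknowns vanish in (E1), and at most $D_2$ in (E2). A complementary pair needs $D_1+D_2$ zeros, so equality holds and the remaining columns are bases. Every complementary pair is therefore regular, and Lemma~\ref{L:lift} concludes.
\end{pf}

\begin{proposition}\label{P:upper}
The number $N=N(m,n;d,e)$ satisfies:
\begin{itemize}
\item[i)] $N\le G(2m+d-e,\ 2n+e-d)$;
\item[ii)] $N\le\binom nm\,G(2m+d-e,\ n+m+e-d)$ if $m\le n$;
\item[iii)] $N=O\big(n^{\lfloor m/2\rfloor+\lfloor(m+d-1)/2\rfloor}\big)$ if $e=1$ and $m,d$ are fixed.
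\end{itemize}
\end{proposition}
\begin{pf}
By Lemma~\ref{L:generic} it suffices to count regular pairs, so i) follows from Lemma~\ref{L:count}.

Let $Z$ be the set of zeros of $(x',\sigma)$ in a regular pair. These are independent coordinates. They depend only on $(x',\beta)$, which ranges over an affine space of dimension $m$. So $|Z|\le m$, and $y$ vanishes at $n-m$ actions at least. Choosing these actions and applying Lemma~\ref{L:count} gives ii).

Now let $e=1$. The set $Z$ corresponds to a face of the $m$-dimensional polyhedron $\{(x',\beta);\ x',\sigma\ge0\}$, so it takes $O(n^{\lfloor m/2\rfloor})$ values. By Lemma~\ref{L:count} and~\eqref{E:ubt}, each value with $|Z|=m$ occurs in at most $G(m+d-1,D_2)=O(n^{\lfloor(m+d-1)/2\rfloor})$ pairs.

If $|Z|<m$, then $(\tau,y)$ has at least $n+1$ independent zeros. They depend only on $(y,w)$, which ranges over a space of dimension $n+1$, so $Z$ determines $y$. Two pairs with this $Z$ thus give primal and dual optima of the same program of player 1. By complementary slackness between them, they have the same zeros in $(x,\rho)$ as well, and so they coincide. This proves iii).
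\end{pf}

\section{Square games: the growth rate is squared}\label{S:square}

The next lemma places two almost independent copies of a bimatrix game of small rank on the same actions, whatever the messages are. It builds on the description of such games by a linear program whose parameter must agree with its own solution~\cite{AGMSS}. Here each player's message serves as that parameter.

\begin{lemma}\label{L:host}
Let $m=n$, let $H,M$ be arbitrary, and let $1\le r\le\min(d,e)$ with $K:=n-1-d-e+r\ge1$. If $K\times K$ matrices $A,B$ have $S$ regular solutions and $\operatorname{rank}(A+B)\le r$, then $N(H,M)\ge S^2$.
\end{lemma}
\begin{pf}
\emph{Coordinates.} Choose $e+1$ \textsl{basic} actions of player 1 with independent columns in $M$, and let $x^0$ be their uniform mixture. Let $s\in\R^e$ list the last $e$ entries of $M(x-x^0)$, and let $X\in\R^{n-1-e}$ list the weights of the other actions. Then $(s,X)$ are affine coordinates for $x$, and player 2 observes exactly $s$. Near the origin the basic weights are positive, and $\cX$ is defined by $X\ge0$. Define coordinates $(t,Y)\in\R^d\times\R^{n-1-d}$ for $y$ in the same way. With $\omega=0$ we then have $x'=(s,X')$ and $y'=(t,Y')$. Any bi-affine function of these coordinates is a payoff function.

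The vector $\kappa$ lists the values of the affine function $\alpha-u(\cdot,y')$ at the pure actions. It vanishes at the basic ones if and only if this function vanishes on $\{X=0\}$. This fixes $\alpha$ and requires $\partial_su=0$; the other entries of $\kappa$ are then $-\partial_Xu$. Next, $\ip{z}{Hy'}$ is an arbitrary affine function of $t$. So the vanishing of $\rho$ at the basic actions fixes $z$, and the other entries of $\rho$ are then $\partial_Yu$. These derivatives are taken at $(x,y')$. The same statements hold for $\sigma$ and $\tau$, with $v$ at $(x',y)$.

\emph{Payoffs.} Write $A+B=UV^\top$, where $U,V$ have $r$ columns. Split
\[
s=(s_1,s_2),\quad t=(t_1,t_2),\quad X=(X_1,X_2),\quad Y=(Y_1,Y_2),
\]
with $s_1,t_1\in\R^r$ and $X_1,Y_1\in\R^K$. Then $s_2,Y_2\in\R^{e-r}$ and $t_2,X_2\in\R^{d-r}$. For $\eta>0$ put
\begin{align*}
u&=\ip{\one}{Y_1}-\ip{\one}{X}+\ip{X_1}{Ut_1-BY_1}+\eta\ip{s_1}{t_1-V^\top Y_1}+\ip{s_2}{\eta\one-Y_2},\\
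v&=\ip{\one}{X_1}-\ip{\one}{Y}+\ip{Y_1}{Vs_1-A^\top X_1}+\eta\ip{t_1}{s_1-U^\top X_1}+\ip{t_2}{\eta\one-X_2}.
\end{align*}

\emph{Regular pairs.} We prescribe the following zeros: $\kappa,\rho,\sigma,\tau$ at the basic actions; $X_2$ and $Y_2$; and the partners of $X_2'$ and $Y_2'$. They fix $\alpha,\beta,z,w$ in terms of the other unknowns, and they amount to
\begin{gather*}
X_2=0,\quad s_2=0,\quad s_1=U^\top X_1',\quad X_2'=\eta\one\qquad\text{in (E1)},\\
Y_2=0,\quad t_2=0,\quad t_1=V^\top Y_1',\quad Y_2'=\eta\one\qquad\text{in (E2)}.
\end{gather*}
The partners of $X_2$ and $Y_2$ equal $\one$. The unknowns $X_1,X_1',Y_1,Y_1'$ remain free, and their complementarity conditions read
\begin{align*}
0\le X_1&\perp\one-AY_1'\ge0, & 0\le Y_1'&\perp\one-B^\top X_1-\eta VU^\top X_1'\ge0,\\
0\le X_1'&\perp\one-AY_1-\eta UV^\top Y_1'\ge0, & 0\le Y_1&\perp\one-B^\top X_1'\ge0 .
\end{align*}
For $\eta=0$ these say that $(X_1,Y_1')$ and $(X_1',Y_1)$ are two unrelated solutions of $(A,B)$. For small $\eta>0$ there are therefore $S^2$ regular solutions. Each gives a regular pair, provided that the basic weights of $x,x',y,y'$ are positive.

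To ensure this, first replace $(A,B,U,V)$ by $(h^2A,h^2B,hU,hV)$ with $h$ large, which divides the solutions by $h^2$. Then take $\eta$ small. All coordinates are now close to the origin, and Lemma~\ref{L:lift} applies.
\end{pf}

\begin{theorem}\label{T:square}
Let $m=n$.
\begin{itemize}
\item[i)] Every monitoring satisfies $N(H,M)\le\gamma^{2n}$.
\item[ii)] Every monitoring with $d,e\ge1$ satisfies $N(H,M)\ge4^{\,n-d-e}$.
\item[iii)] Along every sequence of monitorings with $d,e\to\infty$ and $d,e=o(n)$,
\[
N(H,M)^{1/n}\longrightarrow\gamma^2 .
\]
\end{itemize}
\end{theorem}
\begin{pf}
Point i) follows from Proposition~\ref{P:upper} i) and Lemma~\ref{L:phi}.

Point ii) is trivial if $n\le d+e$. Otherwise, since $G(1,1)=2$, apply Lemmas~\ref{L:rank} and~\ref{L:host} with $k=\ell=r=1$ and $T=K=n-d-e$.

For iii), fix $r$. For large $n$ we have $r\le\min(d,e)$, and $K=n-o(n)$. Apply Lemma~\ref{L:rank} with $k=\ell=r$ and $T=\lfloor K/r\rfloor$, and add zero rows and columns to reach size $K$. Lemma~\ref{L:host} gives $\liminf N(H,M)^{1/n}\ge G(r,r)^{2/r}$, which tends to $\gamma^2$ as $r\to\infty$.
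\end{pf}

For instance, split each player's four actions into two cells and let the opponent observe only the cell. An open set of payoffs then gives at least $16$ equilibria, while the maximum with full monitoring is $15$~\cite{Kei,MP}.

\begin{remark}\label{R:onesided}
The squaring requires both players to be imperfectly informed. If $m=n$ and player 2 has full monitoring, then $x'=x+\pi>0$ in Lemma~\ref{L:generic}. So $\tau=0$, and Lemma~\ref{L:count} gives $N(H,M)\le G(D_1,D_2-n)\le\gamma^{3n/2}$.
\end{remark}

\section{When one player has few actions}\label{S:few}

So far the messages were few and the private games were encoded in the payoffs. A large bimatrix game can also be encoded in the messages.

\begin{lemma}\label{L:few}
Let $r\ge1$. If $K\times L$ matrices $A,B$ have $S$ regular solutions and $\operatorname{rank}(A+B)\le r$, then
\[
N(r+1,\ K+L+2r+2;\ K+r,\ r)\ge S .
\]
\end{lemma}
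\begin{pf}
Write $A+B=UV^\top$ as before. Let $\theta_0,\dots,\theta_r$ span a simplex of $\R^r$ whose interior contains $V^\top Y$ for every regular solution $(X,Y)$, and in particular $0$. Identify $x$ with the point $s=\sum_ix_i\theta_i$, and give player 2 full monitoring. Let $I_i$ and $B_j$ denote the columns of the $K\times K$ identity matrix and of $B$. For a large $R$, the actions of player 2 are:
\[
\begin{array}{l|c|c|c}
&\text{message in }\R^r\times\R^K&u&v\\ \hline
\mathsf p_i,\ 0\le i\le r&(\theta_i,\ \one-U\theta_i)&R&\ip{s}{\theta_i}\\
\mathsf f_i,\ 0\le i\le r&(\theta_i,\ 0)&\ip{s}{\theta_i}&-1\\
\mathsf g_i,\ 1\le i\le K&(0,\ RI_i)&0&-1\\
\mathsf h_j,\ 1\le j\le L&(0,\ -RB_j)&R\,(\one-Vs)_j&-1
\end{array}
\]
The messages affinely span $\R^{r+K}$. We prescribe the following zeros: $\kappa$ and $\tau$ everywhere; $\sigma$ and $y'$ at the $\mathsf p_i$; $y$ at all other actions; and $\rho$ at the $\mathsf f_i$.

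In (E1), the zeros of $\sigma$ force $s=0$ and $\beta=0$. So $x=x'$ is positive, and the other entries of $\sigma$ equal $1$. The vector $z$ is an affine function of the message $(\theta,\mu)$. The zeros of $\rho$ force it to be $-\ip{X}{\mu}$ for some $X\in\R^K$. Then
\[
\rho(\mathsf g_i)=RX_i,\qquad \rho(\mathsf h_j)=R(\one-B^\top X)_j,\qquad \rho(\mathsf p_i)=R+\ip{X}{\one-U\theta_i}.
\]
In (E2), put $t=\sum_iy(\mathsf p_i)\theta_i$ and $Y_j=Ry'(\mathsf h_j)$. The message of $y$ is $(t,\one-Ut)$. Hence $\sum_iy'(\mathsf f_i)\theta_i=t$ and $u(s,y')=\ip{s}{t-V^\top Y}+\ip{\one}{Y}$. So $\kappa=0$ means $t=V^\top Y$, and the second part of the message gives
\[
Ry'(\mathsf g_i)=(\one-Ut+BY)_i=(\one-AY)_i .
\]
All unknowns are thus determined by $X$ and $Y$, and the remaining complementarity conditions are those of $(A,B)$. At a regular solution, the $y(\mathsf p_i)$ are the positive barycentric coordinates of $t$. As $R\to\infty$, the $y'(\mathsf f_i)$ tend to the same values and the $\rho(\mathsf p_i)$ become positive. We obtain $S$ regular pairs, and Lemma~\ref{L:lift} applies.
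\end{pf}

\begin{theorem}\label{T:few}
\begin{itemize}
\item[i)] $N(2,\,2T+4;\,T+1,\,1)\ge2^T$ for every $T\ge1$.
\item[ii)] If $m=o(n)$, $e\to\infty$ and $d/n\to\delta\in[0,1]$, then
\[
\frac1n\log N(m,n;d,e)\longrightarrow\phi(\delta,1-\delta).
\]
This limit is concave in $\delta$, symmetric about $1/2$ and zero at $0$ and $1$. Its maximum is $\frac12\log\gamma$.
\end{itemize}
\end{theorem}
\begin{pf}
For i), combine Lemmas~\ref{L:rank} and~\ref{L:few} with $k=\ell=r=1$.

In ii), the upper bound follows from Proposition~\ref{P:upper} ii) and Lemma~\ref{L:phi}, since $\binom nm=2^{o(n)}$. This settles $\delta\in\{0,1\}$. Otherwise fix a large $h$, and put $k=\lfloor h\delta\rfloor$, $\ell=\lfloor h(1-\delta)\rfloor$ and $r=\min(k,\ell)$. Let $T$ be the largest integer with $kT+r\le d$ and $\ell T+r+2\le n-d$. Then $\liminf T/n\ge1/h$. As soon as $e\ge r$, Lemmas~\ref{L:rank}, \ref{L:few} and~\ref{L:pad} give $N(m,n;d,e)\ge G(k,\ell)^T$. Letting $n$ and then $h$ tend to infinity gives the lower bound. The properties of the limit come from Lemma~\ref{L:phi}.
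\end{pf}

\section{Fixed dimensions: the exact exponent}\label{S:fixed}

We now fix $m,d,e$ and let $n$ grow. The previous constructions waste a few dimensions, which would change the exponent. Instead we compose the zigzag of Example~\ref{EX:two} with itself. Nested programs with rapidly decreasing scales are a classical source of long parametric paths~\cite{Mur,AZ}. We need the following version.

\begin{lemma}\label{L:zigzag}
For $k,p\ge2$, there are a simplex $\Delta$ with at most $k(p+1)$ vertices, affine maps $\inp,\out,c:\Delta\to\R$ and $E:\Delta\to\R^{k-2}$, and $p^{\lfloor k/2\rfloor}$ sets $J$ of $k$ vertices, such that for each $J$:
\begin{itemize}
\item[a)] the $k$ functions $1,\inp,E$ are linearly independent on $J$;
\item[b)] their combination that equals $c$ on $J$ is strictly below $c$ at all other vertices;
\item[c)] for each $o\in(0,1)$, exactly one point of the affine hull of $J$ has $E=0$ and $\out=o$; its weights on $J$ are positive, and it has $\inp\in(0,1)$.
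\end{itemize}
\end{lemma}
\begin{pf}
Let $T=\lfloor k/2\rfloor$. Take $T$ blocks of non-negative variables $(Y_{ij})_{0\le j\le p}$. If $k$ is odd, add a further block with a single variable. Let $\Delta$ be the set where the total mass equals the number of blocks. For $i\le T$ and a small $\varepsilon>0$, put
\[
\inp_i=\sum_j\frac jp\,Y_{ij},\qquad \out_i=\sum_{j\text{ odd}}Y_{ij},\qquad c=\sum_{i\le T}\sum_j\varepsilon^ij^2\,Y_{ij}.
\]
Let $\inp=\inp_1$ and $\out=\out_T$. The $k-2$ equations $E=0$ state that all blocks but the first have mass $1$, and that $\inp_{i+1}=\out_i$ for $i<T$. Given $j_1,\dots,j_T\in\{0,\dots,p-1\}$, let $J$ consist of the variables $(i,j_i)$ and $(i,j_i+1)$, together with the extra variable if there is one.

A block of mass $1$ carried by $\{j_i,j_i+1\}$ is determined by $\inp_i$. Forward induction gives a). Such a block is also determined by $\out_i$. If $\out_i\in(0,1)$, both weights are positive and $\inp_i\in(0,1)$. Backward induction gives c).

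For b), the difference between $c$ and the combination is a linear form in the variables outside $J$. We compute it on a set $\{E=0,\ \inp=\text{constant}\}$ in the affine hull of $\Delta$, where these variables are free. On this set,
\[
\sum_jj^2Y_{ij}=\sum_j(j-j_i)(j-j_i-1)Y_{ij}+(2j_i+1)\,p\,\inp_i-j_i(j_i+1),
\]
and $\inp_i$ depends only on the free variables of earlier blocks. So the coefficient of $Y_{ij}$ is $\varepsilon^i(j-j_i)(j-j_i-1)+O(\varepsilon^{i+1})$. It is positive for small $\varepsilon$.
\end{pf}

\begin{theorem}\label{T:fixed}
Fix $m\ge2$, $d\ge1$ and $1\le e\le m-1$. As $n\to\infty$, $N(m,n;d,e)=\Theta(n^{\nu})$, where
\[
\nu=\begin{cases} m+\frac{d-1}2-1&\text{if $e=1$ and $m,d$ are odd,}\\[2pt] m+\big\lfloor\frac{d-e}2\big\rfloor&\text{otherwise.}\end{cases}
\]
In particular, $\nu=2\lfloor m/2\rfloor$ if $d=e=1$, and $\nu=\lfloor(m+d+1)/2\rfloor$ if player 2 has full monitoring.
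\end{theorem}
\begin{pf}
The upper bounds follow from Proposition~\ref{P:upper} iii) in the first case, and from Proposition~\ref{P:upper} i) and~\eqref{E:ubt} in the second.

By Lemmas~\ref{L:pad} and~\ref{L:lift}, it remains to build games with $O(p)$ actions for player 2 and $\Omega(p^\nu)$ regular pairs. We identify $\cX$ with a simplex of $\R^{m-1}$, of which player 2 observes the first $e$ coordinates. This simplex is chosen last, so that its interior contains the finitely many points $x,x'$ found below. Put $k=m+d-1$ and $\tilde k=m-e+1$, so that $k+\tilde k=D_1$.

\medskip
\emph{First construction.} Apply Lemma~\ref{L:zigzag} to $k$ and to $\tilde k$, marking the second set of objects with a tilde. Split $E=(E',E'')\in\R^{m-2}\times\R^{d-1}$. Write $x=(s,\xi)\in\R\times\R^{m-2}$, and let $\hat\xi$ be the last $m-1-e$ coordinates, which are the unobserved ones. The actions of player 2 are the vertices of the two simplices:
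\[
\begin{array}{c|c|c|c}
&\text{message in }\R^d&u&v\\ \hline
\Delta&(\inp,\ E'')&c+\ip{\xi}{E'}+\eta s\,(\out-\frac12)&-R\\[2pt]
\tilde\Delta&(\widetilde\out,\ 0)&R&s\,\widetilde\inp+\ip{\hat\xi}{\tilde E}-\tilde c
\end{array}
\]
By a), the messages affinely span $\R^d$. Given $J$ and $\tilde J$, we prescribe the following zeros: $\kappa$ and $\tau$ everywhere; $\rho$ on $J$ and $y'$ outside $J$; $\sigma$ on $\tilde J$ and $y$ outside $\tilde J$.

In (E2), $\kappa=0$ says that $E'(y')=0$ and $\out(y')=\frac12$. Equality of messages says that $E''(y')=0$ and $\widetilde\out(y)=\inp(y')$. Finally, $\tau=0$ says that $v(\cdot,y)$ does not depend on $\hat\xi$, that is, $\tilde E(y)=0$. By c), these equations determine $y'$ and then $y$, with positive weights on $J$ and $\tilde J$.

In (E1), by a), the zeros of $\sigma$ determine $\beta$, $s$ and the unobserved part of $x'$, independently of $\eta$ and $R$. The zeros of $\rho$ then determine $\xi$ and $z$. By b), $\sigma$ is positive on the other vertices of $\tilde\Delta$. For small $\eta>0$, so is $\rho$ on the other vertices of $\Delta$. All their remaining entries are positive for large $R$.

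We get $p^{\lfloor k/2\rfloor+\lfloor\tilde k/2\rfloor}$ regular pairs. This equals $p^\nu$, unless $k$ and $\tilde k$ are both odd and $e\ge2$.

\medskip
\emph{Second construction.} In that remaining case each player has one spare dimension, and we combine the two to gain a factor $p-1$.

It is convenient to allow actions of weight zero. Replace $\one\in\R^n$ by a vector $\mu\ge0$ in the equation $\ip{\one}{y}=1$, in the term $\beta\one$, and in the first row of $H$. If $\mu>0$, dividing the $j$-th columns of $u,v,H$ by $\mu_j$ gives an ordinary game with the same regular pairs, up to scaling. Regular pairs persist when zero weights are made slightly positive, so such weights are harmless.

Apply Lemma~\ref{L:zigzag} to $k-1$ and $\tilde k-1$, and split $E=(E',E'')\in\R^{m-3}\times\R^{d-1}$. Write $x=(s_0,s,\xi)\in\R\times\R\times\R^{m-3}$. As $e\ge2$, both $s_0$ and $s$ are observed. Denote the unobserved coordinates by $(\lambda,\hat\xi)\in\R\times\R^{m-2-e}$. The vertices of the two simplices have weight one. We add actions $\mathsf f_j,\mathsf p_j$ of weight zero, for $1\le j<p$, and write $j_+=j+\frac12$:
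\[
\begin{array}{c|c|c|c}
&\text{message}&u&v\\ \hline
\Delta&(\inp,\ E'')&c+\ip{\xi}{E'}+\eta\,(s_0+p\,s\,\out)&-R\\[2pt]
\tilde\Delta&(\widetilde\out,\ 0)&R&\lambda\,\widetilde\inp+\ip{\hat\xi}{\tilde E}-\tilde c\\[2pt]
\mathsf f_j&0&\eta\,(j^2-s_0-sj)&-1\\[2pt]
\mathsf p_j&0&1&s_0+sj_+-j_+^2-\lambda
\end{array}
\]
Prescribe zeros as before, with $J\cup\{\mathsf f_j\}$ and $\tilde J\cup\{\mathsf p_j\}$ in place of $J$ and $\tilde J$. Then (E2) becomes
\begin{gather*}
E(y')=0,\qquad y'(\mathsf f_j)=1,\qquad \out(y')=j/p,\\
\tilde E(y)=0,\qquad \widetilde\out(y)=\inp(y'),\qquad y(\mathsf p_j)=\widetilde\inp(y),
\end{gather*}
where the affine maps are applied to the parts of $y'$ and $y$ in $\Delta$ and $\tilde\Delta$. By c), there is a unique solution, with positive weights.

In (E1), the zeros of $\sigma$ on $\tilde J$ determine $\beta$ and the unobserved part $(\lambda',\hat\xi')$ of $x'$. After multiplying $\tilde c$ by a small positive constant, $|\lambda'|<\frac14$ for every $\tilde J$. The equations $\rho(\mathsf f_j)=\sigma(\mathsf p_j)=0$ give
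\[
s_0=j^2-sj,\qquad s/2=j+\tfrac14+\lambda'\in(j,j_+).
\]
Hence, for $i\ne j$,
\[
\rho(\mathsf f_i)=\eta\big[(i-\tfrac s2)^2-(j-\tfrac s2)^2\big]>0,\qquad \sigma(\mathsf p_i)=(i_+-\tfrac s2)^2-(j_+-\tfrac s2)^2>0 .
\]
Also $\rho(\mathsf p_i)=\sigma(\mathsf f_i)=1$ for every $i$. The zeros of $\rho$ on $J$ determine $\xi$ and $z$. The other entries of $\rho$ and $\sigma$ are positive for small $\eta$ and large $R$, as in the first construction.

This gives $(p-1)\,p^{(k-1)/2+(\tilde k-1)/2}=\Omega(p^{D_1/2})$ regular pairs, and $D_1/2=\nu$.
\end{pf}

\section*{Remaining questions}

Theorems~\ref{T:square} and~\ref{T:few} express the growth rates through $\gamma$ and $\phi$, which we do not determine. Several other rates are only bracketed. For square games with $d=e=1$, the rate lies between $4$ and $\gamma^2$, and we do not know whether any bounded number of messages reaches $\gamma^2$. For $2\times n$ games with unrestricted messages, it lies between $\sqrt2$ and $\sqrt\gamma$. For square games in which one player has full monitoring and the other's information is unrestricted, it lies between $\gamma$ and $\gamma^{3/2}$ by Remark~\ref{R:onesided}.

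It would also be interesting to find the leading constants in Theorem~\ref{T:fixed}, as was done for full monitoring in~\cite{ITS2}.

\end{document}
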